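# Exact Koopman Closure for Noisy Nonlinear Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which nonlinear systems with additive Gaussian noise have a finite dictionary that contains the state and is exactly invariant under the Koopman operator. Without noise, two stable equilibria already rule this out. We show that at every positive noise level such systems are dense among the invertible ones. A smooth map of a ball whose Jacobian determinant is not identically zero is a limit of exactly closed maps if and only if it is a limit of embeddings. In continuous time, exactly closed drifts are dense among all periodic drifts. The proofs combine a fixed point argument with completeness of the generalized Koopman eigenfunctions. For bistable maps with a fixed Lipschitz bound, the dictionary must grow at least logarithmically as the noise vanishes. We also construct an ergodic double-well diffusion that closes on three functions.

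## I. Introduction

Koopman methods identify a nonlinear system by fitting a matrix to the evolution of finitely many observables [2]. The fit has a sampling error and a projection error. In their sample complexity analysis, Chen and Vaidya [1] remove the projection error by assuming that the span of the dictionary is invariant. They verify this for a triangular quadratic map with additive Gaussian noise. The dictionary in that example contains the state, so the matrix determines the map. How much nonlinear dynamics does such an assumption allow?

For deterministic systems the assumption is very restrictive [3]. Liu, Ozay and Sontag [4] consider flows with precompact trajectories on a path-connected set. If there is more than one limit set, and at most countably many, they show that no continuous one-to-one linear immersion exists. This excludes the Duffing and Van der Pol oscillators. Several isolated equilibria can occur, but not several asymptotically stable ones [5].

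The general sufficient conditions known to us are algebraic. They cover polynomial systems with a suitable dependency graph [6], polynomial processes [7], and block-triangular polynomial diffusions [8]. The scalar drifts of Beneš [9], for which $b'+b^2$ is quadratic, also close, on the dictionary $[1,x,b]$.

This paper shows that in the presence of noise, closure is compatible with every robust behavior of an invertible map on a bounded region. Any embedding of a ball can be changed by an arbitrarily small amount so that the noisy system closes exactly, with the noise left unchanged. For maps of full rank at some point, failure of invertibility is the only obstruction (Theorem 9). For diffusions with periodic drift there is no obstruction, and the perturbation is small on the whole space (Theorem 12). We know of no earlier density result for exact closure.

Completeness of the generalized eigenfunctions only places the state *near* a finite-dimensional invariant subspace. Changing the map to remove the remainder changes the eigenfunctions too, and we resolve this circularity with a fixed point theorem. In continuous time, completeness follows from a theorem of Keldysh. In discrete time that theorem does not apply, and most of our work goes into a substitute for it.

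Section II fixes the definitions and states the results we quote. Section III contains the theorems and their proofs. Examples are given in Section IV, and Section V concludes.

## II. Preliminaries

Consider the system
$$x_{t+1}=T(x_t)+\sigma\xi_t,\tag{1}$$
where $T:\mathbb R^n\to\mathbb R^n$ is continuous, $\sigma>0$, and the $\xi_t$ are independent standard Gaussian vectors. Let $G_\tau f(x)=\mathbb E f(x+\sqrt\tau\,\xi)$ and $G=G_1$. The operator $G_\tau$ is the Fourier multiplier $e^{-\tau|\omega|^2/2}$, so it is injective on tempered distributions. It maps continuous functions of polynomial growth to entire functions, and
$$|Gf(x+ib)|\le e^{|b|^2/2}\,G|f|(x),\qquad x,b\in\mathbb R^n.\tag{2}$$

**Definition 1 (Koopman operator).** The Koopman operator of (1) is $\mathbb U_Tf=(G_{\sigma^2}f)\circ T$.

**Definition 2 (P-F operator).** Let $T$ be a diffeomorphism with inverse $S$, and let $J=|\det DS|$. The Perron–Frobenius operator, which is dual to $\mathbb U_T$, is $\mathbb P_Tu=G_{\sigma^2}(J\cdot u\circ S)$.

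**Definition 3 (Closed map).** The map $T$ is *closed* at noise level $\sigma$ if there are continuous functions $\psi_1,\dots,\psi_N$ of polynomial growth, whose span contains the constants and the coordinate functions, such that
$$\mathbb U_T\psi_j=\sum_{i=1}^N\mathbf K_{ij}\psi_i,\qquad j=1,\dots,N,$$
for a constant matrix $\mathbf K$.

**Remark 4.** This is the closure assumption of [1], with the added requirement that the dictionary contain the state. The analysis in [1] also assumes bounded variance of the residuals $\psi_j(x_{t+1})-\mathbb U_T\psi_j(x_t)$. That holds uniformly in $x_t$ when the $\psi_j$ are Lipschitz.

We quote three results.

- *Disc theorem* [12]. An orientation-preserving smooth embedding of a closed ball of $\mathbb R^n$ into $\mathbb R^n$ extends to a diffeomorphism that is the identity outside a compact set.
- *Analytic Fredholm theorem* [17, App. C]. Let $Y(\lambda)$ be an analytic family of operators on a Banach space, over a connected open set, with $Y(\lambda)-I$ compact. If $Y$ is invertible at one point, then $Y^{-1}$ is meromorphic with principal parts of finite rank.
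- *Keldysh's theorem* [10, Thm. V.8.1]. On a Hilbert space, let $H$ be self-adjoint and in a Schatten class, and let $Z$ be compact. If $H(I+Z)$ is injective, its generalized eigenvectors span a dense subspace.

Write $\langle x\rangle=(1+|x|^2)^{1/2}$, so that $\langle x+z\rangle\le\sqrt2\langle x\rangle\langle z\rangle$. Integration by parts shows that the kernel $\kappa$ of a Fourier multiplier satisfies
$$\int\langle z\rangle|\kappa(z)|\,dz\le C\sum_{|\alpha|\le n+2}\|\partial^\alpha\hat\kappa\|_{L^1}.\tag{3}$$
This bounds the multiplier in each of the norms $\sup_x\langle x\rangle^s|f(x)|$ with $|s|\le1$.

## III. Exact Closure of Koopman Operators

We begin with the obstruction that survives the noise.

**Proposition 5.** If $T$ is closed and its range has an interior point, then $T$ has an entire left inverse. In particular $T$ is injective, and if it is $C^1$, it is a real analytic embedding.

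*Proof.* Let $E$ be the span of the dictionary. If $f\in E$ and $\mathbb U_Tf=0$, the entire function $G_{\sigma^2}f$ vanishes on an open subset of $\mathbb R^n$, so $f=0$. Hence $\mathbb U_T$ maps $E$ onto itself, and each coordinate function equals $(G_{\sigma^2}f_i)\circ T$ for some $f_i\in E$. The last assertion follows from the chain rule and the inverse function theorem. ∎

The converse rests on a fixed point argument. Let $\mathcal H$ be a compact convex subset of a Banach space, and let $\mathbb A_h$, $h\in\mathcal H$, be bounded operators on a real Banach space $X$. Call $f\in X$ *finite* for $\mathbb A_h$ if it lies in a finite-dimensional invariant subspace. Call it *persistent at $h$* if there is a continuous map $h'\mapsto f(h')$, defined near $h$, with $f(h)=f$ and with $f(h')$ finite for $\mathbb A_{h'}$. Both kinds of vectors form linear spaces. The following proof uses Browder's partition of unity argument [11].

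**Lemma 6.** Suppose that the persistent vectors are dense in $X$ at every $h\in\mathcal H$. Let $\mathcal Q\subset X^n$ be an open ball and let $\Gamma:\mathcal Q\to\mathcal H$ be continuous. Then some $q\in\mathcal Q$ has all its components finite for $\mathbb A_{\Gamma(q)}$.

*Proof.* Near each point of $\mathcal H$ there is a continuous map $h\mapsto q(h)\in\mathcal Q$ with components finite for $\mathbb A_h$. Glue finitely many of these maps by a partition of unity. The result is defined on all of $\mathcal H$ and has the same properties. By Schauder's theorem, $h\mapsto\Gamma(q(h))$ has a fixed point. ∎

We now build a family of maps to which the lemma applies. Rescaling the state, we may take $\sigma=1$. Fix $k\ge1$, a closed ball $B$, and a smooth embedding $T_0:B\to\mathbb R^n$. Let $\rho\ge9$ be a large constant depending only on $n$, to be specified in Lemma 7. Let $A$ be $\rho$ times an orthogonal matrix with the same orientation as $T_0$.

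By the disc theorem, $T_0$ extends to a diffeomorphism $T_1$ that equals $A$ outside a compact set. Thus $T_1^{-1}=A^{-1}+h_1$, where $h_1$ is smooth and compactly supported. Choose $r\ge1$ so large that, with
$$a=\rho r,$$
the map $h_1$ is supported in $\{|y|\le a\}$ and bounded by $r/2$. We will replace $h_1$ by entire maps $h$ that satisfy
$$|h|\le r\quad\text{on }\mathbb R^n\text{ and on }\Omega=\{y+z:\ y\in\mathbb R^n,\ |y|\ge6a,\ z\in\mathbb C^n,\ |z|\le2a\}.\tag{4}$$

As $\tau\to0$, the map $G_\tau h_1$ tends to $h_1$ in $C^k_b(\mathbb R^n)$. On $\Omega$ it is $O(\tau^{-n/2}e^{-5a^2/(2\tau)})$. For fixed $\tau$, a smooth even cutoff of its Fourier transform at a high frequency changes it arbitrarily little, both in $C_b^k$ and uniformly on $\Omega$. The result has the form $Gq_0$ with $q_0$ a real Schwartz map. We may therefore choose $q_0$ so that $Gq_0$ is as close to $h_1$ in $C^k_b$ as we wish and satisfies (4) with $3r/4$ in place of $r$.

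Next put
$$r_0=\max(a,\sqrt n),\qquad V(x)=\min(1,r_0/|x|),\qquad\gamma=\max(\tfrac12,\sup GV).$$
Since $GV<1$ everywhere and $GV\to0$ at infinity, $\gamma<1$. Choose $s\in(0,1)$ with $\rho^{-s}>\gamma$. Let $X$ be the space of continuous $f$ with $\langle x\rangle^sf(x)\to0$ at infinity, normed by $\|f\|_X=\sup\langle x\rangle^s|f|$. Compactly supported functions are dense in $X$.

Let $\mathcal Q$ be a small open ball about $q_0$ in $X^n$, and let $\mathcal H$ be the closure of $G\mathcal Q$ in the uniform norm. This set is convex, and it is compact by the Arzelà–Ascoli theorem. By (2), Montel's theorem and Cauchy's estimates, every $h\in\mathcal H$ is entire, satisfies (4), and is close to $h_1$ in $C^k_b$, provided $\mathcal Q$ is small enough.

Set $S_h=A^{-1}+h$. We may assume that $S_h\circ T_1$ differs from the identity by a map with Lipschitz constant at most $1/2$. Then
$$T_h=S_h^{-1}$$
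is a real analytic bi-Lipschitz diffeomorphism. It is as close to $T_0$ in $C^k(B)$ as we wish, and $\operatorname{Lip}T_h\le2\operatorname{Lip}T_1$. Moreover,
$$T_h(x)=Ax-A\,h(T_h(x)).\tag{5}$$
Hence $T_h-A$ is bounded by $a$ and tends to zero at infinity. The Lipschitz bound also gives $\|T_h-T_{h'}\|_\infty\le C\|h-h'\|_\infty$.

Write $\mathbb U_h=\mathbb U_{T_h}$. Since $G$ and $\nabla G$ are bounded on $X$, the operator $\mathbb U_h$ is bounded on $X$ and depends continuously on $h$ in operator norm. The difference $\mathbb U_h-\mathbb U_A$ is compact. Indeed, it maps the unit ball to a uniformly Lipschitz family dominated by $C\langle x\rangle^{-s}|T_h(x)-Ax|$.

We also have $\mathbb U_hV\le\gamma V$. For $|x|\le r_0$ this follows from the definition of $\gamma$. For $|x|\ge r_0$ it follows from $|T_h(x)|\ge8|x|$ and
$$GV(y)\le2r_0/|y|+\Pr(|\xi|>|y|/2)\le4r_0/|y|.$$
As $V\in X$, we obtain
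$$\|\mathbb U_h^jf\|_X\le C_f\,\gamma^j\quad\text{for compactly supported }f\in X.\tag{6}$$

Fix $h\in\mathcal H$, drop it from the notation, and allow complex-valued functions. The main step is to show that no nonzero measure decays faster than exponentially under the P-F operator. Such decay does occur for other noisy diffeomorphisms, for example hyperbolic toral automorphisms [13]. Here it is prevented by the expansion at infinity. A density that has just been smoothed is entire, so it cannot be negligible in the expanding region. There its oscillations are stretched, and the next smoothing does less damage.

**Lemma 7.** If $\rho$ is large enough in terms of $n$, then for every nonzero $\mu\in X^*$ there is $c>0$ such that $\|\mu\circ\mathbb U^t\|_{X^*}\ge c^{t+1}$ for all $t\ge0$.

*Proof.* In this proof $\|u\|=\sup|u(x)|/\langle x\rangle$. The constants $c_0,c_1,\dots$ depend only on $n$. The constants $C$ may depend on $T$, $a$ and $\rho$, but not on $u$ or on the integer $p$ below. We first show that
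$$\|\mathbb Pu\|^3\le C\,\|\mathbb P^2u\|^2\,\|u\|\tag{7}$$
for every continuous $u$ with $0<\|u\|<\infty$.

Let $v=J\cdot u\circ S$. Then $\|v\|\le C\|u\|$, and we normalize $\|v\|=1$. Put
$$w=Gv=\mathbb Pu,\qquad v_1=J\cdot w\circ S,\qquad\delta=\|w\|,\qquad\eta=\|Gv_1\|=\|\mathbb P^2u\|.$$
We must show $\eta\ge\delta^{3/2}/C$. Since $0<\delta\le C$, we can write $\delta=C_*e^{-\Lambda^2}$, with a constant $C_*$ so large that $\Lambda\ge16r$.

*Step 1: growth of $w$.* For real $x$ and a real unit vector $e$, consider $w(x+\zeta e)/(\zeta+i)$ on the strip $0\le\operatorname{Im}\zeta\le\Lambda$. It is bounded there by (2). On the lower edge it is at most $C\langle x\rangle\delta$. On the upper edge it is at most $C\langle x\rangle e^{\Lambda^2/2}\le C\langle x\rangle\delta e^{3\Lambda^2/2}$. The three lines theorem gives
$$|w(x+ib)|\le C\langle x\rangle\,\delta\,e^{3\Lambda|b|},\qquad|b|\le16r.\tag{8}$$

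*Step 2: $w$ is not negligible far out.* This is a propagation of smallness argument of the kind used in [14]. Let
$$m=\sup_{|x|\ge7r}|w(x)|/\langle x\rangle.$$
For $|x|\le7r$, the function $\zeta\mapsto w(x+r\zeta e)$ is at most $C\delta e^{48\Lambda r}$ on $|\zeta|\le16$, and at most $Cm$ on the segment $[14,15]$. By the two constants theorem,
$$|w(x)|\le Cm^\beta\delta^{1-\beta}e^{48\Lambda r}$$
for an absolute constant $\beta\in(0,1)$. Since $m\le\delta$, the right side also bounds $m$, and therefore it bounds $\delta$. Hence
$$m\ge\delta\,e^{-c_1\Lambda r}/C.\tag{9}$$

*Step 3: far out, $v_1$ can be recovered from $Gv_1$.* Let $y$ be real with $|y|\ge6a$, and let $z\in\mathbb C^n$ with $|z|\le a$. By (4), $|S(y+z)-A^{-1}y|\le2r$. By (4) and Cauchy's estimates, the holomorphic extension $\pm\det DS$ of $J$ is bounded at these points. So (8) yields
$$|v_1(y+z)|\le\langle y\rangle M,\qquad M=C\delta e^{6\Lambda r}.$$
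We may also assume $\|v_1\|\le M$.

For an integer $p\ge1$, let $P(z)$ be the Taylor polynomial of $v_1(y+z)$ of degree less than $p$. The homogeneous Taylor term of degree $j$ is at most $\langle y\rangle M(|z|/a)^j$. It follows that
$$|v_1(y+z)-P(z)|\le C\langle y\rangle M\,(2|z|/a)^p\qquad\text{for all }z\in\mathbb R^n.\tag{10}$$
For $|z|\le a/2$, this comes from summing the tail of the series. For $|z|>a/2$, bound $P(z)$ and $v_1(y+z)$ separately.

Take a smooth cutoff $\chi$, equal to $1$ for $|\omega|\le1$ and to $0$ for $|\omega|\ge2$, such that $|\partial^\alpha\chi|\le(c_0p)^{|\alpha|}$ for $|\alpha|\le p+n+1$. It is obtained by convolving the indicator of a ball with $p+n+1$ mollifiers of radius $1/(2(p+n+1))$; see [15, §1.4]. Integration by parts gives $\int|z|^p|\check\chi(z)|\,dz\le(c_2p)^p$. Set
$$L=6c_2p/a,\qquad\kappa(z)=L^n\check\chi(Lz).$$
The kernel $\kappa$ has integral one, its higher moments vanish, and $\int(2|z|/a)^p|\kappa|\le3^{-p}$. By (10),
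$$|v_1(y)-\kappa*v_1(y)|\le C\langle y\rangle Me^{-p}.$$

On the other hand, $\kappa*v_1$ is obtained from $Gv_1$ by the multiplier $e^{|\omega|^2/2}\chi(\omega/L)$. Since $p/L$ does not depend on $p$, (3) gives $\|\kappa*v_1\|\le Ce^{3L^2}\eta$. If $|x|\ge7r$, then $y=T(x)$ satisfies $|y|\ge6a$ and $w(x)=v_1(y)/J(y)$. Therefore
$$m\le C\big(e^{c_3p^2/a^2}\eta+e^{6\Lambda r-p}\delta\big).\tag{11}$$

*Step 4: conclusion.* Take $p=\lceil(c_1+6)\Lambda r+C'\rceil$, with $C'$ so large that the second term of (11) is at most half the right side of (9). Since $r/a=1/\rho$, we get
$$\eta\ge\delta\exp(-c_4\Lambda^2/\rho^2-C\Lambda),\qquad c_4=c_3(c_1+6)^2.$$
We require $\rho^2\ge4c_4$, a condition that involves only $n$. Then $\eta\ge\delta e^{-\Lambda^2/2}/C$, which proves (7).

Finally, $\mu$ is a measure with $\int\langle x\rangle^{-s}d|\mu|<\infty$. If $g$ is the standard Gaussian density, then $\mu\circ\mathbb U$ has the density $u_1(y)=\int g(y-T(x))\,d\mu(x)$. It is nonzero because $G$ and $T$ are injective, and $\|u_1\|\le C\|\mu\|_{X^*}$. In the same way, the densities $u_t$ of $\mu\circ\mathbb U^t$ are nonzero and satisfy
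$$u_{t+1}=\mathbb Pu_t,\qquad\|u_{t+1}\|\le C\|\mu\circ\mathbb U^t\|_{X^*}.$$
By (7), the ratios $\theta_t=\|u_{t+1}\|/\|u_t\|$ obey $\theta_{t+1}^2\ge\theta_t/C$. Hence $\theta_t\ge\min(\theta_1,1/C)$ for all $t$. ∎

We next turn this lower bound into completeness.

**Lemma 8.** The persistent vectors of the family $\mathbb U_h$ are dense in $X$ at every $h\in\mathcal H$.

*Proof.* Let $D=\{\lambda\in\mathbb C:0<|\lambda|<\rho^{-s}\}$. Let $\mathcal E$ be the span of the generalized eigenvectors of $\mathbb U$ with eigenvalues in $D$. We show that $\mathcal E$ is dense and consists of persistent vectors. Taking real parts then proves the lemma.

*Step 1: a right inverse.* We start with the linear map $A$ and use two-sided orbits, a device familiar from linear dynamics [16]. With $\tau_j=\sum_{i<j}\rho^{2i}$ we have $\mathbb U_A^jf=(G_{\tau_j}f)\circ A^j$. Let $\Pi$ be the multiplier given by a fixed cutoff $\chi$ as above. Define
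$$W_jf=\big(G_{-\tau_j\rho^{-2j}}\Pi f\big)\circ A^{-j},$$
where the negative time makes sense because $\chi$ has compact support. Then $W_0=\Pi$ and $\mathbb U_AW_j=W_{j-1}$. Since $\tau_j\rho^{-2j}\le1$, (3) gives $\|W_j\|\le C\rho^{sj}$. It also gives $\|\mathbb U_A^j(I-\Pi)\|\le Ce^{-\tau_j/4}$. Thus
$$R_A(\lambda)=\sum_{j\ge1}\lambda^{j-1}W_j-\sum_{j\ge0}\lambda^{-j-1}\mathbb U_A^j(I-\Pi)$$
is analytic on $D$, and telescoping shows $(\mathbb U_A-\lambda)R_A(\lambda)=I$.

It follows that $(\mathbb U-\lambda)R_A(\lambda)$ is the identity plus a compact operator. The range of $\mathbb U-\lambda$ therefore contains a closed subspace of finite codimension, and so it is closed.

Fix $\lambda_*\in(\gamma,\rho^{-s})$. A functional $\mu$ that annihilates the range of $\mathbb U-\lambda_*$ satisfies $\mu(f)=\lambda_*^{-j}\mu(\mathbb U^jf)$, so it vanishes by (6). Hence $\mathbb U-\lambda_*$ is onto.

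A Fredholm operator of index zero becomes invertible after adding a suitable operator of finite rank. By surjectivity, we can write that correction as $(\mathbb U-\lambda_*)F$ with $F$ of finite rank. So
$$Y(\lambda)=(\mathbb U-\lambda)(R_A(\lambda)+F)$$
is invertible at $\lambda_*$. By the analytic Fredholm theorem, $R=(R_A+F)Y^{-1}$ is a meromorphic right inverse of $\mathbb U-\lambda$ on $D$, with principal parts of finite rank.

At any $\lambda_0\in D$, the Laurent coefficients $R_j$ of $R$ satisfy
$$(\mathbb U-\lambda_0)R_0-R_{-1}=I,\qquad(\mathbb U-\lambda_0)R_j=R_{j-1}\quad(j<0).\tag{12}$$
Let $E(\lambda_0)$ be the sum of the ranges of the $R_j$ with $j<0$. By (12), it is a finite-dimensional invariant space of generalized eigenvectors for $\lambda_0$.

*Step 2: density.* Suppose $\mu\in X^*$ annihilates $\mathcal E$. Then $\nu(\lambda)=\mu\circ R(\lambda)$ has no poles in $D$. The operator $I-R(\lambda)(\mathbb U-\lambda)$ maps into $\ker(\mathbb U-\lambda)$, so $\nu(\lambda)\circ(\mathbb U-\lambda)=\mu$. Expanding $\nu(\lambda)=\sum_{j\in\mathbb Z}\nu_j\lambda^j$ on $D$, we find
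$$\nu_0\circ\mathbb U-\nu_{-1}=\mu,\qquad\nu_j\circ\mathbb U=\nu_{j-1}\quad(j\ne0).$$
For $j\ge0$ we have $\nu_0=\nu_j\circ\mathbb U^j$ and $\|\nu_j\|\le C\lambda_*^{-j}$. So $\nu_0=0$ by (6), and consequently $\mu\circ\mathbb U^t=-\nu_{-t-1}$. The series converges for arbitrarily small $|\lambda|$, so $\|\mu\circ\mathbb U^t\|^{1/t}\to0$. Lemma 7 forces $\mu=0$.

*Step 3: persistence.* Any $f\in\mathcal E$ lies in a finite-dimensional invariant space $E\subset\mathcal E$ that contains $E(\lambda_0)$ for each eigenvalue $\lambda_0$ of $\mathbb U|_E$. Choose a basis of $E$, written as a row $\Phi$, such that $\mathbb U\Phi=\Phi\mathbf K$ with $\mathbf K$ upper triangular. The derivative of the map $(\Phi,\mathbf K)\mapsto\mathbb U\Phi-\Phi\mathbf K$ has $j$th component
$$(\mathbb U-\mathbf K_{jj})\dot\phi_j-\sum_{i<j}\mathbf K_{ij}\dot\phi_i-\sum_i\dot{\mathbf K}_{ij}\phi_i.$$
We can make these components equal to prescribed $g_j\in X$, in increasing order of $j$. Put $g_j'=g_j+\sum_{i<j}\mathbf K_{ij}\dot\phi_i$. Using (12) at $\lambda_0=\mathbf K_{jj}$, set
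$$\dot\phi_j=R_0g_j',\qquad\sum_i\dot{\mathbf K}_{ij}\phi_i=R_{-1}g'_j.$$
So the derivative has a bounded right inverse. By the implicit function theorem, $(\Phi,\mathbf K)$ extends continuously to a solution of $\mathbb U_{h'}\Phi(h')=\Phi(h')\mathbf K(h')$ for $h'$ near $h$. Thus every element of $E$ is persistent. ∎

**Theorem 9.** Let $\sigma>0$ and $k\ge1$, and let $B\subset\mathbb R^n$ be a closed ball. Let $T_0:B\to\mathbb R^n$ be smooth, with $\det DT_0\not\equiv0$. Then $T_0$ is a limit in $C^k(B)$ of smooth maps that are closed at noise level $\sigma$ if and only if it is a limit in $C^k(B)$ of smooth embeddings.

In that case the closed maps can be chosen to be real analytic bi-Lipschitz diffeomorphisms of $\mathbb R^n$. Their dictionaries can be chosen to consist of the coordinates and of bounded, Lipschitz, real analytic functions.

*Proof.* A map close to $T_0$ in $C^1(B)$ has an interior point in its range, so necessity follows from Proposition 5.

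For sufficiency we may assume that $T_0$ is an embedding and use the construction above. Lemmas 6 and 8, with $\Gamma=G$, give $q\in\mathcal Q$ whose components lie in a finite-dimensional space $E\subset X$ that is invariant under $\mathbb U_h$, where $h=Gq$. Since $h\circ T_h=\mathbb U_hq$, equation (5) reads
$$\mathbb U_hx=T_h(x)=Ax-A\,\mathbb U_hq(x).$$
Hence the constants, the coordinates and $\mathbb U_hE$ span an invariant space. The elements of $\mathbb U_hE$ have the form $(Gf)\circ T_h$ with $f$ bounded, so they have the stated regularity. ∎

By Remark 4, the approximating systems satisfy both the closure assumption and the variance assumption of [1]. Another consequence is that, for invertible dynamics, data cannot refute the existence of a closed dictionary.

**Corollary 10.** Fix $\sigma$, the law of $x_0$, and a trajectory length. Suppose a test based on the trajectory rejects with probability at most $\alpha$ for every closed map. Then it rejects with probability at most $\alpha$ for every smooth diffeomorphism of $\mathbb R^n$.

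*Proof.* By Theorem 9, every such diffeomorphism is a locally uniform limit of closed maps. The densities of the trajectory given $x_0$ then converge pointwise. By Scheffé's lemma, the laws converge in total variation. ∎

The deterministic obstruction reappears in the size of the dictionary. When $T_0$ is an embedding, our approximants have Lipschitz constant at most $2\operatorname{Lip}T_1$. This bound can be taken independent of $\sigma$, by choosing $T_1$ before rescaling. The next result therefore applies to them when $T_0$ is bistable.

**Proposition 11.** Let $T_0$ be a $C^1$ map of $B$ into its interior. Suppose it has two fixed points at which $DT_0$ has spectral radius less than one. For every $L_0$ there are $\epsilon,c>0$ with the following property. If $T$ is $L_0$-Lipschitz on $\mathbb R^n$, satisfies $\|T-T_0\|_{C^1(B)}\le\epsilon$, and is closed at noise level $\sigma$ with $N$ functions, then
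$$N\ge c\log(1/\sigma).$$

*Proof.* For small $\epsilon$, the map $T$ sends $B$ into itself and has fixed points $x^*,x^{**}$ near the given ones. There are $d,C>0$ and $\theta<1$, independent of $T$, such that $|x^*-x^{**}|>d$ and
$$|T^t(x)-x^*|\le C\theta^t\quad\text{whenever }|x-x^*|\le d.$$

Let $\ell\ge1$ be an integer and let $\beta>1$. Since $B$ is connected, for each $j=0,\dots,N$ there are $z_j\in B$ and a unit vector $e_j$ with $T^{\ell j}(z_j)-x^*=d\,e_j$. Consider the matrix
$$H_{jt}=\beta^{t-j}\,e_j\cdot\big(T^{\ell t}(z_j)-x^*\big),\qquad0\le j,t\le N.$$
Its diagonal entries equal $d$. In absolute value, the other entries are at most $\beta^{t-j}\operatorname{diam}B$ for $t<j$, and at most $C(\beta\theta^\ell)^{t-j}$ for $t>j$. Choose $\beta$ and then $\ell$, independently of $N$ and $T$, so that these bounds sum to at most $d/2$ in every row.

Now replace $T^{\ell t}(z_j)$ by $\mathbb E[x_{\ell t}\mid x_0=z_j]$. Each entry changes by at most $\sigma\sqrt n\,\beta^N(1+L_0)^{\ell N}$. The new matrix is singular, because the Cayley–Hamilton theorem for $\mathbf K^\ell$ gives a linear relation among its columns. So it is not strictly diagonally dominant, and
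$$(N+1)\,\sigma\sqrt n\,\beta^N(1+L_0)^{\ell N}\ge d/2.$$
Since $N\ge1$, the claim follows. ∎

We turn to continuous time. Consider
$$dx_t=b(x_t)\,dt+\sigma\,dW_t,\qquad\mathcal L_b=\tfrac{\sigma^2}2\Delta+b\cdot\nabla.$$
Call $b$ *closed* if $\mathcal L_b$ preserves a finite-dimensional space of smooth Lipschitz functions that contains the constants and the coordinates. By Itô's formula, this space is then Koopman invariant for every sampling interval.

**Theorem 12.** Let $\sigma>0$ and $k\ge1$. Every smooth vector field $b_0$ on $\mathbb R^n$ that is periodic with respect to a lattice is a limit in $C^k_b(\mathbb R^n)$ of closed vector fields with the same periods.

*Proof.* We work on the quotient torus. Fix an integer $m>k+n/2$ and let $X=H^{m+1}$. Let $\mathcal Q$ be a small open ball about $b_0$ in $X^n$. The corresponding closed ball $\mathcal H$ is compact in $(H^m)^n$, and we give it that topology. Let $\Gamma$ be the inclusion.

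Put $H=(c-\frac{\sigma^2}2\Delta)^{-1}$ and $Z_b=(b\cdot\nabla)H$. The spaces $H^m$ and $H^{m+1}$ are algebras. So for large $c$ and all $b\in\mathcal H$, the operator $Z_b$ is compact and has norm at most $1/2$ on both. Define
$$\mathbb A_b=(c-\mathcal L_b)^{-1}=H(I-Z_b)^{-1}.$$
The identity $\mathbb A_b-\mathbb A_{b'}=\mathbb A_b\,((b-b')\cdot\nabla)\,\mathbb A_{b'}$ gives $\|\mathbb A_b-\mathbb A_{b'}\|_{X\to X}\le C\|b-b'\|_{H^m}$.

The operator $\mathbb A_b$ is compact and injective, and by Keldysh's theorem its generalized eigenvectors span a dense subspace. They are persistent, because the Riesz projections at nonzero eigenvalues have finite rank and vary continuously with $b$.

After taking real parts, Lemma 6 gives $b\in\mathcal Q$ whose components lie in a finite-dimensional space $E$ with $\mathbb A_bE=E$. Hence $\mathcal L_bE\subset E$. If $E\subset H^j$ with $j\ge m+1$, then $b\cdot\nabla E\subset H^{j-1}$, so $\Delta E\subset H^{j-1}$ and $E\subset H^{j+1}$. Thus $E$ consists of smooth functions. Since $\mathcal L_b$ maps the $i$th coordinate to $b_i$, adjoining the constants and the coordinates to $E$ gives the required space. ∎

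## IV. Examples

The first example shows that a very small dictionary can carry ergodic bistable dynamics. The second applies the theorems to familiar systems.

**Example 1.** Let $n=\sigma=1$. For $\nu\in[0,1]$, let $b$ be the solution of
$$\tfrac12b''+bb'=-(1+\nu)b-\nu x,\qquad b(0)=0,\quad b'(0)=1.\tag{13}$$
It is odd. Equation (13) says that $\mathcal L_b$ acts on $\Psi=[1,x,b]$ by the matrix
$$\begin{bmatrix}0&0&0\\0&0&-\nu\\0&1&-(1+\nu)\end{bmatrix}.$$
We claim that for some $\nu$ the solution is global and is a double-well drift.

Put $p=b'$ and $\varpi=\exp(2\int_0^xb)$. Differentiating (13) gives
$$(\varpi p')'=-2\varpi\,(p+1)(p+\nu),\qquad p(0)=1,\quad p'(0)=0,\quad p''(0)<0.\tag{14}$$
Define two sets of parameters:

- $\nu\in I_1$ if, for some $x>0$, we have $p(x)<-1$ and $p'<0$ on $(0,x]$;
- $\nu\in I_2$ if, for some $x>0$, we have $p'(x)>0$ and $p>-1$ on $[0,x]$.

These sets are disjoint and relatively open. For $\nu=0$ the function $\varpi(p+1)$ is constant, so $0\notin I_1$. For $\nu=1$, (14) gives $p'\le0$, so $1\notin I_2$. Since $[0,1]$ is connected, some $\nu$ belongs to neither set. Fix this $\nu$.

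Suppose there is a first $x>0$ at which $p=-1$ or $p'=0$. By uniqueness for (14), $p'$ cannot vanish at a point where $p\in\{-1,-\nu\}$. So either $p=-1$ and $p'<0$ there, or else $p>-1$, $p'=0$ and $p''>0$. The first case puts $\nu$ in $I_1$ and the second puts it in $I_2$.

Therefore $p$ decreases strictly on $x>0$ and stays in $(-1,1]$, and the solution is global. Also, $p$ becomes negative. Otherwise (13) would give $p'\le-2b(1)<0$ for all $x\ge1$.

It follows that $b$ is Lipschitz and has exactly three zeros, of which the outer two are stable. The invariant density is proportional to $\varpi$, so it is bimodal with Gaussian tail bounds. By [4], the flow $\dot x=b(x)$ has no continuous one-to-one linear immersion in any finite dimension. With unit noise, the same drift closes on three functions.

**Example 2.** The Hénon map is a diffeomorphism. The discretized Van der Pol map considered in [1] is an embedding of any fixed ball once the step is small. By Theorem 9, both are $C^k$ limits of closed maps on such a ball, at every noise level.

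Any smooth vector field agrees on a given ball with a periodic one. So Theorem 12 gives the same conclusion for the Duffing, Van der Pol and Lorenz equations with isotropic additive noise.

The logistic map $4x(1-x)$ behaves differently. By Proposition 5, every continuous closed map of the line is monotone. Its uniform distance from the logistic map on $[0,1]$ is therefore at least $1/2$.

## V. Conclusion

With additive Gaussian noise, systems that admit an exact finite Koopman model containing the state are dense among invertible maps of a ball and among periodic drifts. For bistable maps with a fixed Lipschitz bound, the size of the model must diverge as the noise vanishes.

Two questions remain open. The fixed point argument gives no upper bound on $N$ to set against Proposition 11. Also, the maps constructed for Theorem 9 are expanding far from $B$, and we do not know whether the approximants can always be chosen ergodic on $\mathbb R^n$, as the diffusion of Example 1 is.
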